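\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\opV}{\mathbb{V}}
\newcommand{\opT}{\mathbb{T}}
\newcommand{\scrF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\half}{\frac{1}{2}}

\begin{document}

\title{A short convergence proof for variance-reduced splitting in risk-neutral generalized Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
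\maketitle

\begin{abstract}
This paper gives a short convergence proof for the distributed variance-reduced stochastic forward-backward-forward method (DVRSFBF) of Tao, Iannelli, Marschner, Staudigl, Shanbhag and Cui. Almost sure convergence under strong monotonicity, with a possibly biased oracle, follows from one identity, two completed squares and a summation. No supermartingale lemma is used. The same identity yields the linear rate and, for merely monotone maps, the $\bigO(\epsilon^{-3})$ sample complexity. The original step-size condition needs two corrections: the Lipschitz constant must be a root mean square, and unequal step sizes must be accounted for. Counterexamples show that the theorem fails for monotone inclusions if either correction is omitted. Our condition admits every step-size matrix after scaling, and for equal step sizes it contains the whole original range.
\end{abstract}

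\begin{IEEEkeywords}
Stochastic generalized Nash equilibrium, monotone inclusions, operator splitting, variance reduction
\end{IEEEkeywords}

\section{Introduction}

In a stochastic generalized Nash equilibrium problem (SGNEP), several agents minimize expected costs under shared constraints. Variational equilibria of such a game correspond to zeros of a sum of two monotone operators, so they can be sought over a network by operator splitting \cite{YiPav}. Tseng's forward-backward-forward (FBF) method \cite{Tseng} suits this purpose because it needs no cocoercivity.

When expectations can only be sampled, one way to control the noise is to use growing mini-batches. FBF methods of this kind are studied in \cite{Bot,CuiSha,CSSV}, and the last two papers allow biased oracles under strong monotonicity. A one-step contraction for unbiased single-loop FBF appears in \cite[Lemma D.1]{LeeKim}. A second way is the stochastic variance-reduced gradient (SVRG) estimator \cite{JohZha}. It was extended to strongly monotone inclusions in \cite{PalBac}, and to extragradient and FBF methods in \cite{AlaMal}. More recent work treats variance-reduced extragradient methods for SGNEPs \cite{Franci} and biased estimators in reflected splitting \cite{TranDinh}.

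Tao \emph{et al.} \cite{Tao} combine the two approaches in the double-loop method DVRSFBF. Their main theorem asserts almost sure (a.s.) convergence when the operator is strongly monotone and the reciprocal batch sizes are summable. We know of no other proof for this method. Theirs estimates three noise terms separately, and charges every occurrence of the half iterate to the length of the half step. This introduces a free parameter and a quadratic step-size restriction. A lemma of Robbins--Siegmund type then finishes the argument.

Here the noise is a single vector, and the half iterate is removed by minimizing over it. The resulting mean squared errors are summable, which already implies a.s.\ convergence.

\noindent\textbf{Contributions:}
\begin{itemize}
\item We give a short proof of \cite[Theorem 1]{Tao}, under a corrected step-size condition. It consists of Lemmas~\ref{lem:id} and~\ref{lem:rec} and the few lines after Theorem~\ref{thm:main}.
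\item We derive the rate and complexity bounds from the same identity. The monotone case needs no auxiliary sequences.
\item We show that the theorem, read with its step-size condition exactly as printed, is false for monotone inclusions. Remark~\ref{rem:compare} gives the precise comparison. The counterexamples play no part in the convergence proof.
\end{itemize}

The individual tools are standard. Lemma~\ref{lem:id} is Tseng's computation \cite{Tseng}, which is also the starting point of \cite{CuiSha,Tao}. Unrolling an epoch as a geometric sum is usual for SVRG \cite{PalBac}, and deducing a.s.\ convergence from summable moments is classical.

\subsection{Preliminaries}

The Euclidean inner product and norm on $\R^n$ are $\inner{\cdot,\cdot}$ and $\norm{\cdot}$. For a symmetric matrix $\Phi\succ0$, put $\norm{x}_\Phi^2=\inner{\Phi x,x}$ and
\[
\alpha=\lambda_{\max}(\Phi^{-1}),\quad \beta=\lambda_{\min}(\Phi^{-1}),\quad \chi=\alpha/\beta .
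\]
Then
\begin{equation}\label{eq:norms}
\beta\norm{x}_\Phi^2\le\norm{x}^2\le\alpha\norm{x}_\Phi^2,\quad \norm{x}_{\Phi^{-1}}^2\le\alpha\norm{x}^2 .
\end{equation}
A map $\opV$ is $\mu$-strongly monotone, with $\mu>0$, if $\inner{\opV(x)-\opV(x'),x-x'}\ge\mu\norm{x-x'}^2$ for all $x,x'$. We write $\mathrm J_{\Phi^{-1}\opT}=(\Id+\Phi^{-1}\opT)^{-1}$.

We use two textbook facts \cite{BauCom}. First, the maps $\mathrm J_{\Phi^{-1}\opT}$ with $\opT$ maximal monotone are exactly the maps $\half(\Id+U)$ with $U:\R^n\to\R^n$ nonexpansive in $\norm{\cdot}_\Phi$ (Minty's theorem). Second, if $\opV:\R^n\to\R^n$ is continuous and strongly monotone and $\opT$ is maximal monotone, then $\opV+\opT$ has exactly one zero.

\section{Stochastic Generalized Nash Equilibrium Problems}

Each of $N$ agents chooses $u_i$ to minimize a convex cost $\EE[\tilde f_i(u,\xi)]+g_i(u_i)$, subject to the $m$ shared constraints $\sum_iA_iu_i\le\sum_ib_i$. The functions $g_i$ are proper, convex and lower semicontinuous. Let $F$ be the pseudogradient of the expected costs, assumed monotone. Let $\mathbf A=\diag(A_1,\dots,A_N)$, let $\bar b$ stack the $b_i$, and let $\bar{\mathbf L}=\mathbf L\otimes I_m$, where $\mathbf L$ is the Laplacian of a connected undirected communication graph.

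With local multipliers $y$ and consensus variables $p$, put $x=(u,p,y)$. Variational equilibria are the $u$-components of the solutions of
\begin{equation}\label{eq:incl}
0\in\opV(x)+\opT(x),
\end{equation}
where \cite{YiPav,Tao}
\begin{equation}\label{eq:game}
\opV(x)=\begin{bmatrix}F(u)+\mathbf A^\top y\\ \bar{\mathbf L}y\\ \bar b+\bar{\mathbf L}(y-p)-\mathbf Au\end{bmatrix},\qquad \opT=\partial H .
\end{equation}
Here $H(x)=\sum_ig_i(u_i)$ if $y\ge0$, and $H(x)=+\infty$ otherwise.

\begin{remark}
If $m\ge1$, the map in \eqref{eq:game} is never strongly monotone, since $\inner{\opV(x)-\opV(x'),x-x'}=0$ when $x$ and $x'$ differ only in $p$. The strongly monotone results of \cite{Tao} therefore have their content as statements about the general inclusion \eqref{eq:incl}, which is all that their proofs use. We work in that generality. Linear convergence of a forward-backward method for games with full-rank shared inequality constraints is proved in \cite{FraBia}.
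\end{remark}

\section{The Variance-Reduced Forward-Backward-Forward Scheme}

An oracle returns samples $\tilde\opV(x,\xi)$ of $\opV(x)$. Fix $x^0\in\R^n$, a step-size matrix $\Phi^{-1}\succ0$, an epoch length $K\ge1$ and batch sizes $S_t$. Epoch $t$ of DVRSFBF \cite{Tao} computes
\[
\bar\opV(x^t)=\frac1{S_t}\sum_{j=1}^{S_t}\tilde\opV(x^t,\xi_{j,t}),
\]
sets $z_0^t=x^t$, and performs, for $k=0,\dots,K-1$,
\begin{equation}\label{eq:alg}
\begin{aligned}
z^t_{k+\half}&=\mathrm J_{\Phi^{-1}\opT}\big(z_k^t-\Phi^{-1}\bar\opV(x^t)\big),\\
\Delta_k^t&=\tilde\opV(z^t_{k+\half},\xi_{k+\half,t})-\tilde\opV(x^t,\xi_{k+\half,t}),\\
z^t_{k+1}&=z^t_{k+\half}-\Phi^{-1}\Delta_k^t .
\end{aligned}
\end{equation}
It returns $x^{t+1}=z_K^t$. In the game, $\Phi^{-1}$ is diagonal and lists the agents' step sizes, so each agent can update its own block.

\section{Convergence Analysis}

\subsection{Background and assumptions}

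Let $\scrF_t$ be generated by the samples drawn before epoch $t$, and $\scrF_{k,t}$ by those drawn before $\xi_{k+\half,t}$. Thus $\bar\opV(x^t)$, $z_k^t$ and $z^t_{k+\half}$ are $\scrF_{k,t}$-measurable. Write $\varepsilon(x,\xi)=\tilde\opV(x,\xi)-\opV(x)$. Our hypotheses are Assumptions 5 and 6 of \cite{Tao}, with the conditioning made explicit and with $\hat L$ a root mean square.

\begin{assumption}\label{ass:op}
(a) The map $\tilde\opV(\cdot,\xi)$ is $L(\xi)$-Lipschitz. Both $\EE[L(\xi)^2]$ and $\EE[L(\xi_{k+\half,t})^2\mid\scrF_{k,t}]$ are at most $\hat L^2$.

(b) The map $\opV=\EE[\tilde\opV(\cdot,\xi)]$ is monotone on $\R^n$, and $\opT$ is maximal monotone.
\end{assumption}

\begin{assumption}\label{ass:noise}
Given $\scrF_t$, the samples $\xi_{1,t},\dots,\xi_{S_t,t}$ are i.i.d. For some $b,\nu\ge0$, each of the following errors has a conditional mean of norm at most $b/\sqrt{S_t}$ and a conditional second moment at most $\nu^2$:

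(a) $\varepsilon(x^t,\xi_{j,t})$, given $\scrF_t$;

(b) $\varepsilon(x^t,\xi_{k+\half,t})$ and $\varepsilon(z^t_{k+\half},\xi_{k+\half,t})$, given $\scrF_{k,t}$.
\end{assumption}

Since $\opV$ and the resolvent are Lipschitz, all iterates are square integrable by induction. Within one inner step we drop the indices of $\xi_{k+\half,t}$ and $\Delta_k^t$ and write
\[
x=x^t,\quad z=z_k^t,\quad w=z^t_{k+\half},\quad z^+=z^t_{k+1}.
\]
With $\bar\varepsilon=\bar\opV(x)-\opV(x)$, the total error of the step is
\begin{equation}\label{eq:zeta}
\zeta=\bar\opV(x)+\Delta-\opV(w)=\bar\varepsilon+\varepsilon(w,\xi)-\varepsilon(x,\xi).
\end{equation}
Splitting $\bar\varepsilon$ into bias and variance gives $\EE\norm{\bar\varepsilon}^2\le(b^2+\nu^2)/S_t$. By the triangle inequality in $L^2$, the conditional mean $e=\EE[\zeta\mid\scrF_{k,t}]$ therefore satisfies
\begin{equation}\label{eq:e}
\EE\norm{e}^2\le(\nu+3b)^2/S_t .
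\end{equation}

\begin{lemma}\label{lem:id}
There is $v\in\opT(w)$ such that, for all $a\in\R^n$,
\begin{equation}\label{eq:id}
\begin{aligned}
\norm{z^+-a}_\Phi^2={}&\norm{z-a}_\Phi^2-\norm{z-w}_\Phi^2+\norm{\Delta}_{\Phi^{-1}}^2\\
&-2\inner{v+\opV(w)+\zeta,\,w-a}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:alg}, $z=w+\Phi^{-1}(v+\bar\opV(x))$ for some $v\in\opT(w)$, and $z^+=w-\Phi^{-1}\Delta$. Expand $\norm{z^+-a}_\Phi^2$ and $\norm{z-a}_\Phi^2$ around $w-a$ and subtract.
\end{proof}

\subsection{Convergence analysis under strong monotonicity}

Let $\opV$ be $\mu$-strongly monotone and let $x^*$ solve \eqref{eq:incl}. The step-size condition is
\begin{equation}\label{eq:step}
2\alpha\hat L^2\min\{\chi,K\}<\frac{\mu}{1+\alpha\mu}.
\end{equation}

\begin{lemma}\label{lem:rec}
Under Assumptions~\ref{ass:op} and~\ref{ass:noise} and condition \eqref{eq:step}, there are $\delta\in(0,1)$ and $G\ge0$ such that $D_t=\EE\norm{x^t-x^*}_\Phi^2$ satisfies
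\begin{equation}\label{eq:rec}
D_{t+1}\le\delta D_t+G/S_t\qquad(t\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $x^*=0$. Put $\lambda=2\alpha\hat L^2$ and $\bar\mu=\mu/(1+\alpha\mu)$, and note that $\lambda<\mu$ by \eqref{eq:step}. Strong monotonicity of $\opV+\opT$ gives $\inner{v+\opV(w),w}\ge\mu\norm w^2$. Assumption~\ref{ass:op}(a) gives
\[
\EE\norm{\Delta}_{\Phi^{-1}}^2\le\alpha\hat L^2\,\EE\norm{w-x}^2\le\lambda\,\EE\big[\norm w^2+\norm x^2\big].
\]
Since $\EE\inner{\zeta,w}=\EE\inner{e,w}$, identity \eqref{eq:id} with $a=0$ yields
\begin{align*}
\EE\norm{z^+}_\Phi^2\le{}&\EE\norm z_\Phi^2+\lambda\EE\norm x^2\\
&-\EE\big[\alpha^{-1}\norm{z-w}^2+\mu\norm w^2\big]\\
&-\EE\big[(\mu-\lambda)\norm w^2+2\inner{e,w}\big].
\end{align*}
The minima of the two brackets over $w\in\R^n$ are $\bar\mu\norm z^2$ and $-\norm e^2/(\mu-\lambda)$. With $G=K(\nu+3b)^2/(\mu-\lambda)$, we obtain from \eqref{eq:e} that
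\begin{equation}\label{eq:one}
\EE\norm{z^+}_\Phi^2\le\EE\big[\norm z_\Phi^2-\bar\mu\norm z^2+\lambda\norm x^2\big]+\frac{G}{KS_t}.
\end{equation}

Suppose $\lambda\chi<\bar\mu$. Put $q=1-\beta\bar\mu\in(0,1)$ and $\rho=\alpha\lambda<1-q$. By \eqref{eq:norms}, the bracket in \eqref{eq:one} is at most $q\norm z_\Phi^2+\rho\norm x_\Phi^2$. Iterating $K$ times gives \eqref{eq:rec} with
\begin{equation}\label{eq:delta}
\delta=q^K+\rho\,\frac{1-q^K}{1-q}<1 .
\end{equation}
Otherwise $\lambda K<\bar\mu$. Sum \eqref{eq:one} over $k$, keeping the term $-\bar\mu\norm z^2$ only for $k=0$, where $z=x$. This gives \eqref{eq:rec} with $\delta=1-\beta(\bar\mu-\lambda K)$.
\end{proof}

\begin{theorem}[a.s.\ convergence of DVRSFBF]\label{thm:main}
Let Assumptions~\ref{ass:op} and~\ref{ass:noise} hold, and let $\opV$ be $\mu$-strongly monotone. If \eqref{eq:step} holds and $\sum_t1/S_t<\infty$, then $x^t\to x^*$ almost surely.
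\end{theorem}

\begin{proof}
Unrolling \eqref{eq:rec} and summing over $t$ gives
\[
\EE\sum_{t\ge0}\norm{x^t-x^*}_\Phi^2\le\frac{D_0+G\sum_t1/S_t}{1-\delta}<\infty .
\]
The series on the left is thus a.s.\ finite, and its terms tend to zero.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The condition in \cite[Theorem 1]{Tao} is equivalent to requiring, for some $\mathsf c\in(0,\mu/3)$,
\begin{equation}\label{eq:printed}
6\alpha\hat L^2<\mu-3\mathsf c,\qquad \alpha(2\mu+3\mathsf c)+3\alpha^2\hat L^2<1 .
\end{equation}
The proof given there relies on two unstated conventions.

(i) It defines $\hat L$ as the mean of $L(\xi)$, but then uses $\hat L^2$ for the mean of $L(\xi)^2$.

(ii) It bounds $-\mu\norm{z-x^*}^2$ above by $-\alpha\mu\norm{z-x^*}_\Phi^2$. This is valid for all $z$ only if $\chi=1$.

Condition \eqref{eq:printed} gives $\alpha\mu<\half$, hence $4\alpha\hat L^2<\frac23\mu<\mu/(1+\alpha\mu)$. So it implies \eqref{eq:step} whenever $\min\{\chi,K\}\le2$. Theorem~\ref{thm:main} therefore contains the original theorem under the conventions of its proof, for every $K$. It also covers arbitrary $\Phi$, once $\alpha$ is below a threshold that depends only on $\mu$, $\hat L$ and $K$. Section~\ref{sec:ex} shows that $\hat L$ cannot be taken to be the mean, and that no threshold depending only on $\mu$ and $\hat L$ works for all $\Phi$ and $K$.
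\end{remark}

Geometrically growing batches give a linear rate.

\begin{proposition}[Linear convergence of DVRSFBF]\label{prop:lin}
In the setting of Lemma~\ref{lem:rec}, let $S_t=\lfloor\eta^{-(t+1)}\rfloor$ with $\eta\in(0,1)$. Put $\tilde\eta=\max\{\delta,\eta\}$ if $\delta\ne\eta$, and take any $\tilde\eta\in(\delta,1)$ otherwise.
\begin{itemize}
\item[(a)] There is $\tilde G>0$ with $D_t\le\tilde G\tilde\eta^{\,t}$ for all $t$.
\item[(b)] Reaching $D_T\le\epsilon$ takes $\bigO(\epsilon^{-\ln\eta/\ln\tilde\eta})$ oracle calls. For $\eta>\delta$ this is $\bigO(1/\epsilon)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $1/S_t\le2\eta^{t+1}$, \eqref{eq:rec} gives $D_t\le\delta^tD_0+2G\sum_{j=1}^t\delta^{t-j}\eta^j$. The sum is at most $\tilde\eta^{\,t}/|\delta-\eta|$ if $\delta\ne\eta$. Otherwise it equals $t\delta^t=\bigO(\tilde\eta^{\,t})$.

(b) It suffices to run $T=\lceil\log_{1/\tilde\eta}(\tilde G/\epsilon)\rceil$ epochs. They use at most $\eta^{-T}/(1-\eta)+2KT$ calls.
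\end{proof}

For $\chi=1$ we have $\rho=2\alpha^2\hat L^2$ and $q=1/(1+\alpha\mu)\le1-\alpha\mu+\alpha^2\hat L^2$, because $\mu\le\hat L$. Both are smaller than their counterparts in \cite[Proposition 2]{Tao}, and so is the factor \eqref{eq:delta}. That proposition states the $\bigO(1/\epsilon)$ bound for all $\eta$, but argues it only for $\eta>\delta$. Some restriction is needed: for $\tilde\opV(x,\xi)=x$, $\opT=0$ and $K=\chi=1$, one has $x^t=(1-\alpha+\alpha^2)^tx^0$ however fast the batches grow.

\subsection{Convergence analysis under monotonicity}

Let $\opT=\partial H$ with $H$ proper, convex and lower semicontinuous, as in \eqref{eq:game}. For the closed ball $\mathsf B$ with center $x_c$ and radius $C$, the restricted gap function \cite{Nes} is
\begin{align*}
\Gap(z)&=\sup_{a\in\mathsf B\cap\dom H}\mathcal Q(a,z),\\
\mathcal Q(a,z)&=\inner{\opV(a),z-a}+H(z)-H(a).
\end{align*}
The next result is \cite[Proposition 3]{Tao} with the dependence on $\chi$ displayed. The last estimate of the original proof takes $\chi=1$.

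\begin{proposition}
Let Assumptions~\ref{ass:op} and~\ref{ass:noise} hold with $b=0$. Run $T$ epochs with $\alpha=1/T$, $K=T$ and $S_t\ge T^2$, and suppose that all iterates and half iterates lie in $\mathsf B$. Then the average $\bar z$ of the $T^2$ half iterates satisfies
\[
\EE[\Gap(\bar z)]\le\frac{2(\chi+\hat L^2)C^2+4C\nu}{T}.
\]
For $S_t=T^2$ and fixed $\chi$ and $C$, accuracy $\epsilon$ costs $T^3+2T^2=\bigO(\epsilon^{-3})$ oracle calls.
\end{proposition}

\begin{proof}
Monotonicity of $\opV$ and $v\in\partial H(w)$ give $\mathcal Q(a,w)\le\inner{v+\opV(w),w-a}$. Insert this in \eqref{eq:id}, drop $-\norm{z-w}_\Phi^2$, and sum over all $T^2$ steps. The squared distances telescope, and $\norm{x^0-a}_\Phi^2\le4C^2/\beta$. With $d=\zeta-\bar\varepsilon$ we have
\[
-\inner{\zeta,w-a}\le2C\norm{\bar\varepsilon}-\inner{d,w-x_c}+\inner{d,a-x_c}.
\]
Since $\mathcal Q(a,\cdot)$ is convex, taking the supremum over $a$ gives
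\begin{align*}
T^2\Gap(\bar z)\le{}&\frac{2C^2}{\beta}+C\norm[\Big]{\sum d}-\sum\inner{d,w-x_c}\\
&+\sum\Big(\frac\alpha2\norm\Delta^2+2C\norm{\bar\varepsilon}\Big).
\end{align*}
By \eqref{eq:zeta}, the vectors $d$ are martingale differences with $\EE\norm d^2\le4\nu^2$. Hence $\EE\inner{d,w-x_c}=0$ and, by orthogonality, $\EE\norm{\sum d}\le2\nu T$. Finally, $\EE\norm\Delta^2\le4\hat L^2C^2$, $\EE\norm{\bar\varepsilon}\le\nu/T$ and $1/\beta=\chi T$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

We now show that neither point of Remark~\ref{rem:compare} can be ignored. Both examples have independent unbiased samples, bounded noise, $\opV=\Id$, $\mu=1$ and $x^*=0$. When $\mu=1$ and $\hat L\le2$, every $\alpha<1/24$ satisfies \eqref{eq:printed} for small $\mathsf c$. Let $\sat$ denote the projection onto $[-1,1]$.

\begin{proposition}\label{prop:mean}
There is an instance with $n=1$ that satisfies \eqref{eq:printed} with $\EE[L(\xi)]$ in place of $\hat L$, and for which $\mathbb P(x^t\to x^*)=0$ whenever $\sum_t1/S_t<\infty$.
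\end{proposition}

\begin{proof}
Take a transcendental $\alpha\in(0,1/24)$ and integers $K\ge4/\alpha$ and $R\ge(2K+1)/\alpha$. Let $\xi=R$ with probability $1/R$, and $\xi=0$ otherwise. Put $\opT=0$, $x^0=1$ and
\[
\tilde\opV(x,\xi)=x+(\xi-1)\sat(x).
\]
Then $L(\xi)=\max\{1,\xi\}$ has mean less than $2$. Every iterate is a polynomial in $\alpha$ with rational coefficients and constant term $1$, so none is zero. By Chebyshev's inequality and the Borel--Cantelli lemma, the batch mean $\bar\xi_t$ is a.s.\ at least $\half$ for all large $t$.

Suppose that $x^t\to0$ on such a path. For large $t$ the whole epoch stays in $[-1,1]$, and there $z_k^t=(1-\alpha\bar\xi_tc_k)x^t$ with
\[
c_0=0,\qquad c_{k+1}=(1-\alpha\xi_{k+\half,t})(c_k+1).
\]
If all inner samples vanish, then $c_K=K$. Otherwise the first nonzero sample makes $|c_k|\ge2K$, and each later step lowers $|c_k|$ by at most $1$. In both cases $|c_K|\ge K$. Hence $|x^{t+1}|\ge(\alpha K/2-1)|x^t|\ge|x^t|>0$ for all large $t$, a contradiction.
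\end{proof}

The second example stores the recent past in coordinates with a very small step size. It reads them through Fej\'er's classical polynomial, which is bounded but has large partial sums \cite{Zyg}. The norm on these coordinates is Willems' required supply \cite{Wil}.

\begin{proposition}\label{prop:hetero}
For every $\alpha\in(0,1/24)$ there is an instance satisfying Assumptions~\ref{ass:op} and~\ref{ass:noise}, with $\mu=1$, $L(\xi)\equiv2$, $\lambda_{\max}(\Phi^{-1})=\alpha$ and $\sum_t1/S_t<\infty$, such that $\mathbb P(x^t\to x^*)\le\half$.
\end{proposition}

\begin{proof}
\emph{Step 1: the space.} Let $M$ be a large integer, and put $K=2M$, $\beta=\alpha/M^2$ and $\theta=1/100$. Let $I$ be the set of integers in $[M^{2/3},M/2]$. For $s\in\R^{2M}$ define
\begin{align*}
h(s)&=c\sum_{j\in I}\frac{s_{M+j}-s_{M-j}}{j},\\
Z(u_0,s)&=(u_0,s_1,\dots,s_{2M-1}).
\end{align*}
The partial sums of $\sum_j\sin(j\omega)/j$ are uniformly bounded \cite{Zyg}. By Parseval's identity, there is thus an absolute constant $c>0$ such that every finitely supported sequence $u$ satisfies
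\[
E(u):=\sum_{i\ge1}\big[u_i^2-h(u_{i+1},\dots,u_{i+2M})^2\big]\ge\half\sum_{i\ge1}u_i^2 .
\]
Let $Q(s)$ be the infimum of $E(u)$ over the sequences that begin with $s$. Being a squared quotient norm of an inner product space, $Q$ is a quadratic form, and it is positive definite by the last display. Prepending an entry $u_0$ to $u$ shows that
\begin{equation}\label{eq:storage}
Q(Z(u_0,s))+h(s)^2\le Q(s)+u_0^2 .
\end{equation}

The state is $x=(f,r,s)\in\mathbb C\times\R\times\R^{2M}$, with Euclidean structure $\norm x^2=|f|^2+r^2+(\beta/\alpha)Q(s)$. We use step size $\alpha$ for $f$ and $r$, and $\beta$ for $s$. Then $\alpha\norm x_\Phi^2=|f|^2+r^2+Q(s)$.

\emph{Step 2: the operators.} Let $\xi$ be uniform on the cube roots of unity, and put
\[
\tilde\opV(x,\xi)=x+(\xi\sat(r),0,0).
\]
The function $\psi(\varrho e^{\mathrm i\omega})=\varrho\cos3\omega$ is $3$-Lipschitz, and $\psi(g\xi)=g$ for all real $g$. Define
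\begin{align*}
\varphi(x)&=\sat\big(\psi(f/\alpha)+\sat(r/(1-\alpha))\big),\\
U(x)&=\big((2\theta-1)f,\ h(s),\ Z(\gamma\varphi(x),s)\big).
\end{align*}
The function $\varphi$ depends only on $(f,r)$ and is Lipschitz. Applying \eqref{eq:storage} to differences shows that $U$ is nonexpansive in $\norm\cdot_\Phi$ for some $\gamma>0$ that depends only on $\alpha$. By Minty's theorem, $\mathrm J=\half(\Id+U)$ equals $\mathrm J_{\Phi^{-1}\opT}$ for a maximal monotone $\opT$. Since $U(0)=0$, we have $x^*=0$.

\emph{Step 3: two sets that alternate.} Put $\Lambda=\gamma c\sum_{j\in I}1/j$, which tends to infinity with $M$. For $\sigma=\pm1$, let $\mathsf X_\sigma$ be the set of states with
\begin{gather*}
|f|\le3\alpha,\qquad 1\le\sigma r\le2\Lambda,\qquad \max_i|s_i|\le\gamma,\\
\sigma s_i\le-2\gamma/3\quad\text{for }i\le3M/4 .
\end{gather*}
We claim that, for large $M$, an epoch that starts at $x\in\mathsf X_\sigma$ and has batch mean $|\bar\xi|\le\theta$ ends at some $x^+\in\mathsf X_{-\sigma}$, whatever the inner samples are.

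The claim implies the proposition. Start at $f=0$, $r=1$, $s_i=-\gamma$, and choose $S_t$ with $\sum_t1/S_t\le\theta^2/2$. By Chebyshev's inequality, with probability at least $\half$ all batch means have modulus at most $\theta$. On this event $\norm{x^t}\ge1$ for all $t$.

\emph{Step 4: proof of the claim.} Write $f(\cdot)$, $r(\cdot)$, $s(\cdot)$ for the components of a state. Let $w_{-1}=x$, let $w_k=\mathrm J(a_k)$ be the half iterates, and put $g_k=\sigma-\sat(r(w_k))$. Then \eqref{eq:alg} reads
\begin{align*}
a_k&=(\Id-\Phi^{-1})w_{k-1}+\alpha(g_{k-1}\xi-\sigma\bar\xi,0,0),\\
x^+&=(\Id-\Phi^{-1})w_{K-1}+\Phi^{-1}x+\alpha(g_{K-1}\xi,0,0).
\end{align*}
Here $\xi$ is the latest inner sample. It is immaterial for $k=0$, because $g_{-1}=0$. By induction, $|f(a_k)|\le6\alpha$ and $|f(w_k)|\le6\theta\alpha$ for $k\ge0$, so $|f(x^+)|\le3\alpha$. The bounds $|s_i|\le\gamma$, $|h(s)|\le2\Lambda$ and $|r|\le2\Lambda$ persist by convexity. For $k\ge1$ we have $|f(a_k)/\alpha-g_{k-1}\xi|\le7\theta$ and $r(a_k)=(1-\alpha)r(w_{k-1})$. Therefore
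\begin{equation}\label{eq:input}
|\varphi(a_k)-\sigma|\le21\theta<1/4\qquad(k\ge1).
\end{equation}

Consider $s(a_{K-2})$, $s(a_{K-1})$ and $s(x^+)$. Up to an error $\bigO(K\beta\gamma)=\bigO(\gamma/M)$ in each entry, they arise from $s(x)$ by $K-2$, $K-1$ and $K$ averaging steps, respectively. Step $k=0,1,\dots$ replaces each $s_i$ by $\half(s_i+s_{i-1})$, where $s_0=\gamma\varphi(a_k)$. Thus entry $i$ is the expected value read by the following random walk. It starts at index $i$, goes through the steps in reverse order, and lowers its index by one with probability $\half$ at each step. If it reaches index $0$, it stops and reads the input of that step. Otherwise it reads an entry of $s(x)$.

A binomial variable with $2M-\bigO(1)$ fair trials lies within $\half M^{2/3}$ of $M$ with probability $1-o(1)$, by Chebyshev's inequality. For large $M$ this has two consequences for all three vectors.
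\begin{itemize}
\item Let $i\le M-M^{2/3}$. With probability $1-o(1)$ the walk reads an input with $k\ge1$. By \eqref{eq:input}, $\sigma s_i\ge2\gamma/3$.
\item Let $M+M^{2/3}\le i\le3M/2$. With probability $1-o(1)$ the walk reads an entry of $s(x)$ with index at most $3M/4$. Hence $\sigma s_i\le-\gamma/2$.
\end{itemize}
The first gives the condition on $s(x^+)$ required by $\mathsf X_{-\sigma}$. Together they give $-\sigma h(s(a_k))\ge\Lambda$ for $k=K-2$ and $k=K-1$. Since
\[
r(w_k)=\tfrac12\big[(1-\alpha)r(w_{k-1})+h(s(a_k))\big],
\]
we obtain $-\sigma r(w_{K-2})\ge-\Lambda/2$ and then $-\sigma r(w_{K-1})\ge\Lambda/4$. Finally, for large $M$,
\[
-\sigma r(x^+)\ge(1-\alpha)\Lambda/4-2\alpha\Lambda\ge\Lambda/8\ge1 .\qedhere
\]
\end{proof}

In this example both $\chi=M^2$ and $K=2M$ are large, as Theorem~\ref{thm:main} requires of any counterexample with small $\alpha$.

\section{Conclusion}

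Almost sure convergence of DVRSFBF, its linear rate and its complexity under mere monotonicity all follow in a few lines from identity \eqref{eq:id}. For general inclusions, the step-size condition cannot use the mean of the Lipschitz constant, and it cannot be independent of both the epoch length and the spread of the step sizes. We have not determined the sharp dependence on $\min\{\chi,K\}$. Our counterexamples are inclusions rather than games, so we also leave open whether this dependence can be dropped for strongly monotone games without shared constraints.

\end{document}
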